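\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{A Short Proof of Practical Convergence for the\\
Distributed Median-based Resilient State Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Lee, Kim, and Shim on fully distributed resilient state estimation.
The theorem concerns a linear plant with at most $q$ attacked sensor banks.
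It assumes $2q$-redundant observability, a connected undirected network, and a common basis for the local unobservable subspaces.
It states that, from any compact set of initial conditions, all sufficiently large gains bring the steady-state error of every agent below a prescribed level.
The original proof estimates the disagreement and the average of the agents separately.
We use one Lyapunov function, a maximum norm shifted by the solution of a Laplacian equation, and bound its derivative at a single component of a single agent.
Under the same assumptions, the argument yields explicit gains and an error bound in terms of $q$ and the diameter of the graph.
\end{abstract}

\begin{IEEEkeywords}
attack resilience, resilient state estimation, distributed median solver, strong coupling, maximum principle
\end{IEEEkeywords}

\section{Introduction}

When some sensors of a networked control system report false data, the state has to be estimated without knowing which sensors to trust.
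Consider the plant
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x &= Ax + Bu, \\
y_i &= C_i x + a_i, \qquad i \in \NN := \{1,\dots,N\},
\end{align}
\end{subequations}
with state $x \in \R^n$ and known input $u \in \R^p$.
Agent $i$ reads the output $y_i \in \R^{m_i}$ of the $i$-th sensor bank, to which an adversary adds the signal $a_i$.
The signals $u$ and $a_i$ are locally integrable, so that solutions make sense, and they need not be bounded.
We call bank $i$ \emph{attack-free} if $a_i \equiv 0$, and \emph{attacked} otherwise.
The adversary is limited only in the number of banks it controls.

\begin{assum}\label{assum:q}
At most $q$ sensor banks are attacked. \QEDB
\end{assum}

In \emph{distributed resilient state estimation}, each agent $i$ must produce an estimate $\hat x_i$ of the whole state from $u$, $y_i$, and the estimates $\hat x_j$ of its neighbors $j \in \NN_i$.
Even a centralized estimator needs redundant sensors for this task \cite{Fawzi14}.
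The standard requirement is \emph{$2q$-redundant observability}.

\begin{assum}\label{assum:red}
We have $N > 2q$, and the plant is observable from the joint output of any $N-2q$ sensor banks. \QEDB
\end{assum}

Lee, Kim, and Shim \cite{LKS} addressed the problem with an observer that takes a component-wise median of local estimates across the network.
They further assumed a connected undirected graph and a common basis for the local unobservable subspaces (Assumptions~\ref{assum:graph} and \ref{assum:class} below).
Their main result \cite[Theorem~2]{LKS} is that, on any compact set of initial conditions, large gains make the steady-state error as small as desired.
Its proof follows the blended dynamics approach \cite{LeeShim20}: the errors are split into their average and their disagreement, and each part has its own Lyapunov function.

We know of no other proof of this theorem.
The survey \cite{LeeShim21} describes the median solver and refers the reader elsewhere for its analysis.
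Mao and Tabuada \cite{Mao21} remove the common basis and the steady-state error, but with a different, discrete-time algorithm that is combinatorial in general.
Medians are also computed in \cite{BenAmeur16,Franceschelli17}, where the coupling between agents is nonsmooth, and in \cite{Yu21}, where the disagreement is again bounded first and the average afterwards.

In this note, we prove \cite[Theorem~2]{LKS} for the same observer and under the same assumptions, without that splitting.
Diffusive coupling never pushes the largest error upward, so it is natural to follow the agent whose error is largest.
The obstacle is that this agent may be attacked, or may not measure the relevant component.
We therefore subtract a small constant offset from each error before taking the maximum.
The offsets solve a Laplacian equation, which shares the surplus of attack-free votes equally among the agents.
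Whichever agent attains the shifted maximum, its vote and its coupling term then sum to a negative number, and the theorem follows from one scalar inequality.

The ingredients of this argument have a long history.
Lyapunov functions of maximum type are standard for consensus \cite{Moreau04} and monotone systems \cite{Rantzer13,Feyz16}, and they have been used for median consensus \cite{Franceschelli17} and heterogeneous networks \cite{LeeTrennShim,Ardelean26}.
Correcting a test function by the solution of a Poisson equation is a familiar device in homogenization \cite{Evans89}.
The observer, its error coordinates, and the count in Lemma~\ref{lem:count} are due to \cite{LKS}.
Our contribution is the shifted maximum and the proof built on it.
No result of \cite{LKS} is used without proof.

{\em Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_\Xi$ for the distance to a set $\Xi$.
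The symbol $\col$ stacks its arguments, and $1_N \in \R^N$ is the vector of ones.
The graph Laplacian $\LL$ acts by $(\LL\phi)_i = \sum_{j\in\NN_i}(\phi_i-\phi_j)$.
As in \cite{LKS}, solutions are taken in the sense of Filippov.
They are thus locally absolutely continuous and satisfy the equations for almost all $t$, where $\sgn(s) = s/|s|$ for $s \ne 0$ and $\sgn(0)$ stands for some number in $[-1,1]$.
We use the following standard fact (\cite[\S 7]{Filippov} with Gronwall's inequality).
If $f$ is measurable and $\|f(t,\xi)\| \le k(t)(1+\|\xi\|)$ with $k$ locally integrable, then $\dot\xi = f(t,\xi)$ has a solution from every initial condition, and every solution extends to $[0,\infty)$.
Each system below is linear up to bounded signum terms and locally integrable inputs, so this fact settles all existence claims.

\section{Distributed Median Solver}\label{sec:median}

The idea is easiest to see for constant scalar data.
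Let agent $i$ hold a number $z_i$ and an indicator $s_i \in \{0,1\}$, where not all indicators are zero.
Sort the numbers $z_i$ with $s_i=1$.
Their set of medians $\MM = [\underline z, \overline z]$ is the middle value if their count is odd, and the interval between the two middle values if it is even.
The median solver of \cite{LKS} is
\begin{equation}\label{eq:dms}
\dot x_i = s_i\,\sgn(z_i-x_i) + \gamma\sum_{j\in\NN_i}(x_j-x_i), \quad i\in\NN.
\end{equation}

\begin{assum}\label{assum:graph}
All communication links are bidirectional, and any two agents are joined by a path. \QEDB
\end{assum}

Under this assumption, $\LL$ is symmetric and positive semidefinite, and its kernel is spanned by $1_N$.
With $\lambda_2(\LL)$ its smallest positive eigenvalue, we put
$$c := \sqrt{2N}/\lambda_2(\LL) \qquad (c := 0 \text{ if } N=1).$$
The next lemma provides the offsets.
One should read $b_i$ as the worst-case vote of agent $i$.

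\begin{lem}\label{lem:offset}
Let Assumption~\ref{assum:graph} hold, and let $b \in \{-1,0,1\}^N$ satisfy $\sum_i b_i \le -1$.
Then there is $\phi \in [0,c]^N$ such that
\begin{equation}\label{eq:offset}
b_i + \sum_{j\in\NN_i}(\phi_j-\phi_i) \le -\frac1N
\end{equation}
for every $i \in \NN$. \QEDB
\end{lem}

\begin{IEEEproof}
For $N=1$, take $\phi=0$.
Otherwise, let $\bar b \le -1/N$ be the mean of the $b_i$.
Since $b-\bar b1_N$ is the orthogonal projection of $b$ onto the range of $\LL$, the equation $\LL\psi = b-\bar b1_N$ has a solution with $\|\psi\| \le \|b\|/\lambda_2(\LL)$.
Put $\phi_i := \psi_i-\min_j\psi_j$.
Then $0 \le \phi_i \le \sqrt2\|\psi\| \le c$, and the left side of \eqref{eq:offset} equals $\bar b$.
\end{IEEEproof}

A first consequence is \cite[Theorem~1]{LKS}, with $\sqrt{2N}$ in place of $2\sqrt N$ and with a finite settling time.
It is not needed for the main theorem.

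\begin{thm}\label{thm:median}
Let Assumption~\ref{assum:graph} hold and let $\gamma>0$.
Every solution of \eqref{eq:dms} is defined on $[0,\infty)$ and obeys
$$\|x_i(t)\|_{\MM} \le c/\gamma$$
for all $i\in\NN$ and all $t \ge N\max_j\|x_j(0)\|_{\MM}$. \QEDB
\end{thm}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Distributed Resilient State Estimation}

\subsection{Class of Systems}

We now turn to the plant \eqref{eq:sys}.
Let $\UU_i$ denote the unobservable subspace of $(C_i,A)$.
The remaining hypothesis of \cite{LKS} lets all agents vote in the same coordinates.

\begin{assum}\label{assum:class}
For some basis $v_1,\dots,v_n$ of $\R^n$, each of $\UU_1,\dots,\UU_N$ is spanned by the basis vectors it contains. \QEDB
\end{assum}

Put $\VV := [v_1,\dots,v_n]$, $\WW := \VV^{-1}$, and $\bar A := \WW A\VV$, and let $w_l^T$ be the $l$-th row of $\WW$.
Set $s_i^l := 1$ if $v_l \notin \UU_i$, and $s_i^l := 0$ otherwise.
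The worst-case votes on the $l$-th coordinate are
\begin{equation}\label{eq:b}
b_i^l := \begin{cases} -s_i^l, & \text{if bank $i$ is attack-free,}\\
\phantom{-}s_i^l, & \text{if bank $i$ is attacked.}\end{cases}
\end{equation}
They serve only in the analysis, and no agent needs to know them.

\begin{lem}\label{lem:count}
Under Assumptions~\ref{assum:q}, \ref{assum:red}, and \ref{assum:class}, we have $\sum_i b_i^l \le -1$ for every $l$. \QEDB
\end{lem}

\begin{IEEEproof}
If $v_l$ belonged to $N-2q$ of the subspaces $\UU_i$, it would be unobservable from those banks, which Assumption~\ref{assum:red} excludes.
Hence $s_i^l=1$ for at least $2q+1$ banks.
At most $q$ of them are attacked, so the sum is at most $q-(q+1)$.
\end{IEEEproof}

\subsection{The Observer and Its Convergence}

Let $\VV_i \in \R^{n\times o_i}$ and $\WW_i \in \R^{o_i\times n}$ collect the columns $v_l$ and the rows $w_l^T$ with $s_i^l=1$, where $o_i = n-\dim\UU_i$.
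The range of $I_n-\VV_i\WW_i$ is $\UU_i$, which is $A$-invariant and is annihilated by $\WW_i$ and $C_i$.
Therefore
\begin{equation}\label{eq:kalman}
\WW_iA = (\WW_iA\VV_i)\WW_i, \qquad C_i = (C_i\VV_i)\WW_i.
\end{equation}
The pair $(C_i\VV_i,\WW_iA\VV_i)$ is the observable part of $(C_i,A)$, so we can fix $L_i$ such that $F_i := \WW_iA\VV_i-L_iC_i\VV_i$ is Hurwitz.
With gains $\kappa,\gamma>0$, the observer of \cite{LKS} is
\begin{align}
\dot z_i &= F_iz_i + \WW_iBu + L_iy_i, \label{eq:z}\\
\dot{\hat x}_i &= A\hat x_i + Bu + \kappa\sum_{l=1}^n s_i^l\,\sgn\big(w_l^T(\VV_iz_i-\hat x_i)\big)v_l \nonumber\\
&\qquad\qquad\qquad + \kappa\gamma\sum_{j\in\NN_i}(\hat x_j-\hat x_i), \label{eq:xhat}
\end{align}
where $z_i \in \R^{o_i}$ is absent if $o_i=0$.
The following is \cite[Theorem~2]{LKS}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{assum:q}--\ref{assum:class} hold.
Given a compact set $K \subset \R^{n+\sum_{i}(o_i+n)}$ and $\eta>0$, there are $\kappa^*$ and $\gamma^*$, independent of the input and the attack, with the following property.
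If $\kappa>\kappa^*$ and $\gamma>\gamma^*$, then every solution of \eqref{eq:sys}, \eqref{eq:z}, \eqref{eq:xhat} with $\col(x(0),z_1(0),\hat x_1(0),\dots,z_N(0),\hat x_N(0)) \in K$ is defined on $[0,\infty)$, and
$$\limsup_{t\to\infty}\|\hat x_i(t)-x(t)\|_\infty \le \eta$$
for every $i\in\NN$. \QEDB
\end{thm}

\begin{IEEEproof}
Let $\bar x_i := \WW(\hat x_i-x)$, with components $\bar x_i^l$, and let $p_i^l := w_l^T(\VV_iz_i-x)$.
For almost all $t$,
\begin{equation}\label{eq:err}
\dot{\bar x}_i^l = (\bar A\bar x_i)^l + \kappa\sigma_i^l + \kappa\gamma\sum_{j\in\NN_i}(\bar x_j^l-\bar x_i^l),
\end{equation}
where $\sigma_i^l = s_i^l\,\sgn(p_i^l-\bar x_i^l)$.
The numbers $p_i^l$ with $s_i^l=1$ are the entries of $\zeta_i := z_i-\WW_ix$, and \eqref{eq:kalman} gives $\dot\zeta_i = F_i\zeta_i+L_ia_i$.
Hence the largest error of an attack-free partial estimate,
$$\rho(t) := \max\{|p_i^l(t)| : b_i^l=-1\},$$
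tends to zero.
Since $K$ is compact and each $F_i$ is Hurwitz, some constant $M$ bounds $\|\bar x_i(0)\|_\infty$ and $\|e^{F_it}\zeta_i(0)\|_\infty$ for all $i$, all $t\ge0$, and all initial conditions in $K$.
In particular, $\rho \le M$.
With $\delta := \eta/\|\VV\|_\infty$, define
\begin{equation}\label{eq:gains}
\gamma^* := c/\delta, \qquad \kappa^* := N\|\bar A\|_\infty(M+2\delta),
\end{equation}
and let $\gamma>\gamma^*$ and $\kappa>\kappa^*$.

For each $l$, Lemmas~\ref{lem:offset} and \ref{lem:count} give $\phi^l \in [0,c]^N$ satisfying \eqref{eq:offset} with $b=b^l$.
Our Lyapunov function is
$$V(t) := \max_{i,l}\big(|\bar x_i^l(t)|-\phi_i^l/\gamma\big).$$
It is locally absolutely continuous, $V(0)\le M$, and
\begin{equation}\label{eq:norm}
\|\bar x_i\|_\infty \le V+c/\gamma \le V+\delta, \qquad i\in\NN.
\end{equation}
We show that, for almost all $t$,
\begin{equation}\label{eq:key}
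V>\rho \quad\Longrightarrow\quad \dot V \le \|\bar A\|_\infty(V+\delta)-\kappa/N.
\end{equation}

Fix a time $t>0$ at which $V>\rho$, $\dot V$ exists, and \eqref{eq:err} holds for all indices.
Let $(i,l)$ attain the maximum, so that $|\bar x_i^l| \ge V>\rho$.
As \eqref{eq:err} is preserved when $\bar x$, $p$, and $\sigma$ all change sign, we may assume that $\bar x_i^l>\rho$.
The function $V-\bar x_i^l+\phi_i^l/\gamma$ is nonnegative and vanishes at $t$, so $\dot V = \dot{\bar x}_i^l$ there.
We bound the three terms of \eqref{eq:err}.
\begin{itemize}
\item By \eqref{eq:norm}, $(\bar A\bar x_i)^l \le \|\bar A\|_\infty(V+\delta)$.
\item We have $\sigma_i^l \le b_i^l$.
Indeed, if $b_i^l=-1$, then $p_i^l \le \rho<\bar x_i^l$ and so $\sigma_i^l=-1$.
Otherwise $\sigma_i^l \le s_i^l = b_i^l$.
\item By maximality, $\gamma(\bar x_j^l-\bar x_i^l) \le \phi_j^l-\phi_i^l$ for every $j$.
\end{itemize}
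By \eqref{eq:offset}, the last two terms of \eqref{eq:err} therefore sum to at most $-\kappa/N$, which proves \eqref{eq:key}.

Put $\mu := (\kappa-\kappa^*)/N>0$.
By \eqref{eq:key}, $\dot V \le -\mu$ at almost all times at which $\rho<V<M+\delta$.
Since $\rho \le M$, the function $V$ cannot rise from $M$ into $(M,M+\delta)$, and so $V \le M$ for all $t\ge0$.
Given $\epsilon>0$, choose $T$ such that $\rho \le \epsilon$ on $[T,\infty)$.
Then $\dot V \le -\mu$ at almost all $t \ge T$ at which $V>\epsilon$, and so $V \le \epsilon$ for all $t \ge T+M/\mu$.
Thus $\limsup_{t\to\infty}V(t) \le 0$.
From $\hat x_i-x = \VV\bar x_i$ and \eqref{eq:norm}, we obtain
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}\|\hat x_i(t)-x(t)\|_\infty \le \|\VV\|_\infty\,c/\gamma,
\end{equation}
and the right side is at most $\eta$.
\end{IEEEproof}

\begin{rem}
Three parts of the proof in \cite{LKS} have no counterpart above.
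The first is the passage to average and disagreement coordinates, with a separate Lyapunov estimate for the disagreement.
The second is the Claim there, which sorts the components of the average into large and small ones and weighs the votes on one group against those on the other.
The third is the bound on the exponential growth of the average up to a time $T$ by which the disagreement and the partial observers have settled.
That bound puts a factor $e^{\|\bar A\|T}$ into the threshold $\kappa^*$ of \cite{LKS}, and $\gamma^*$ is then computed from $\kappa^*$.
Here \eqref{eq:key} holds from the initial time, however much the agents disagree.
As a result, $\kappa^*$ in \eqref{eq:gains} grows at most linearly with the radius of a ball about the origin containing $K$, and $\gamma^*$ does not depend on $K$. \QEDB
\end{rem}

\begin{rem}
For Lyapunov stable plants, \cite[Theorem~3]{LKS} states a global error bound of order $1/\gamma$ for a different observer.
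Its signum arguments are the entries of $(\VV^TP\VV)^{1/2}\WW(\VV_iz_i-\hat x_i)$, where $P>0$ and $PA+A^TP \le 0$.
We do not prove that variant, which needs a restriction on $P$.
To see this, take $n=N=2$, $q=0$, $A=0$, $B=0$, $\col(C_1,C_2)=\VV=I_2$, and $P^{1/2}=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$.
At $x=\col(3,3)$, $z_1=z_2=3$, and $\hat x_1=\hat x_2=\col(2,2)$, the coupling terms and both signum arguments with $s_i^l=1$ vanish.
This is an equilibrium whose error does not decrease with $\gamma$. \QEDB
\end{rem}

\subsection{Refinement: A Bound by the Graph Diameter}

The graph entered the proof of Theorem~\ref{thm:main} only through the existence of vectors $\phi^l \in [0,c]^N$ satisfying \eqref{eq:offset}.
Any other bound on such offsets therefore gives another error bound.

\begin{thm}\label{thm:diam}
Let Assumptions~\ref{assum:q}--\ref{assum:class} hold, and let $D$ be the diameter of the graph.
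Then Theorem~\ref{thm:main}, with the thresholds \eqref{eq:gains} and the bound \eqref{eq:bound}, remains valid when $c$ is replaced by $(q+1)D$. \QEDB
\end{thm}

\begin{IEEEproof}
Fix $l$.
By Lemma~\ref{lem:count}, we can change some entries $-1$ of $b^l$ to $0$ so that the resulting vector $b$ has sum exactly $-1$.
The construction in Lemma~\ref{lem:offset} gives $\phi$ with $\min_i\phi_i=0$ and $\LL\phi = b+1_N/N$.
Since $b^l \le b$ entrywise, $\phi$ satisfies \eqref{eq:offset} for $b^l$ as well.

Let $i$ and $j$ be neighbors with $\phi_i>\phi_j$, and put $\mathcal I := \{k : \phi_k \ge \phi_i\}$.
When $\LL\phi$ is summed over $\mathcal I$, the edges inside $\mathcal I$ cancel, and each edge leaving $\mathcal I$ contributes a positive difference.
At most $q$ entries of $b$ are positive, so
$$\phi_i-\phi_j \le \sum_{k\in\mathcal I}(\LL\phi)_k = \sum_{k\in\mathcal I}\Big(b_k+\frac1N\Big) \le q+1.$$
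Summing along shortest paths from a node where $\phi$ vanishes gives $\phi \in [0,(q+1)D]^N$.
\end{IEEEproof}

\section{Example}

We show that, for $q\ge1$, the bound of Theorem~\ref{thm:diam} is attained on path graphs up to a factor of four.
Take the path with nodes $1,\dots,N$, where $D=N-1\ge2q$.
Let $n=1$, $A=B=0$, $\VV=1$, and $x\equiv0$.
Put $C_i=L_i=1$ for $i\le q$ and for $i\ge N-q$, and $C_i=0$ otherwise.
The first $q$ banks are attacked, and Assumptions~\ref{assum:q}--\ref{assum:class} hold.
Define
$$\hat x_i := \frac1\gamma\sum_{k=i}^{N-1}\min\{k,\,q,\,N-1-k\}.$$
Let $z_i=a_i=\hat x_1+1$ for $i\le q$, and $z_i=0$ for $i\ge N-q$.
These values are equilibria of \eqref{eq:z}.

The term $\gamma\sum_{j\in\NN_i}(\hat x_j-\hat x_i)$ equals $-1$ for $i\le q$, equals $1$ for $N-q\le i\le N-1$, and vanishes elsewhere.
The signum term cancels it at every node.
(At the last two nodes $\hat x_i=z_i=0$, so the two signum values can be chosen independently in $[-1,1]$.)
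For all positive gains we thus have a constant Filippov solution, and for $\gamma\ge1$ it lies in a fixed compact set.
Its error at the first agent is
$$\hat x_1-x = \frac{q(D-q)}{\gamma} \ge \frac{qD}{2\gamma} \ge \frac{(q+1)D}{4\gamma}.$$

\section{Conclusion}

Under the four assumptions of \cite{LKS}, the semi-global practical convergence of the median-based observer follows from one differential inequality for a shifted maximum norm.
Redundant observability makes the worst-case votes sum to a negative number, and connectivity provides offsets that share this sum equally among the agents.
The largest offset, multiplied by $\|\VV\|_\infty/\gamma$, bounds the steady-state error.

\appendix[Proof of Theorem~\ref{thm:median}]

Put $b_i := -s_i$ if $z_i \le \overline z$, and $b_i := s_i$ otherwise.
More than half of the numbers $z_i$ with $s_i=1$ are at most $\overline z$, so $\sum_i b_i \le -1$.
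Take $\phi$ from Lemma~\ref{lem:offset} and let
$$V(t) := \max_i\big(x_i(t)-\overline z-\phi_i/\gamma\big).$$
Consider a time $t>0$ at which $V>0$, $\dot V$ exists, and \eqref{eq:dms} holds, and let $i$ attain the maximum.
Then $x_i>\overline z$, so the signum term in \eqref{eq:dms} is at most $b_i$.
Also $\gamma(x_j-x_i) \le \phi_j-\phi_i$ for all $j$.
As in the proof of Theorem~\ref{thm:main}, $\dot V=\dot x_i$, and \eqref{eq:offset} gives $\dot V \le -1/N$.
Since $V(0) \le \max_j\|x_j(0)\|_{\MM}$, we have $V(t)\le0$ for all $t \ge N\max_j\|x_j(0)\|_{\MM}$.
At these times every agent satisfies $x_i(t) \le \overline z+c/\gamma$.
The same argument applied to $-x_i$ and $-z_i$ gives $x_i(t) \ge \underline z-c/\gamma$.

\begin{thebibliography}{99}

\bibitem{Fawzi14}
H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

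\bibitem{LKS}
J. G. Lee, J. Kim, and H. Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, 2020, doi:10.1109/TAC.2020.2989275. Statements are cited from arXiv:2002.06605.

\bibitem{LeeShim20}
J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020.

\bibitem{LeeShim21}
J. G. Lee and H. Shim, ``Design of heterogeneous multi-agent system for distributed computation,'' arXiv:2101.00161, 2021.

\bibitem{Mao21}
Y. Mao and P. Tabuada, ``Decentralized secure state-tracking in multi-agent systems,'' arXiv:2109.08264, 2021.

\bibitem{BenAmeur16}
W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust distributed consensus using total variation,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{Franceschelli17}
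M. Franceschelli, A. Giua, and A. Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{Yu21}
S. Yu, Y. Chen, and S. Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.

\bibitem{Moreau04}
L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{Rantzer13}
A. Rantzer, B. S. R\"uffer, and G. Dirr, ``Separable Lyapunov functions for monotone systems,'' in \emph{Proc. 52nd IEEE Conf. Decision and Control}, 2013.

\bibitem{Feyz16}
H. R. Feyzmahdavian, B. Besselink, and M. Johansson, ``Stability analysis of monotone systems via max-separable Lyapunov functions,'' arXiv:1607.07966, 2016.

\bibitem{LeeTrennShim}
J. G. Lee, S. Trenn, and H. Shim, ``Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling,'' arXiv:2012.14580.

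\bibitem{Ardelean26}
A. Ardelean, G. Casadei, and P. Frasca, ``Scalable practical synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.

\bibitem{Evans89}
L. C. Evans, ``The perturbed test function method for viscosity solutions of nonlinear PDE,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~111, 1989.

\bibitem{Filippov}
A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
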